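# Tight Analyses for Hierarchical Federated Learning: The Round Complexity of Every Star–Ring Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Each tier of Hierarchical Federated Learning (HFL) either averages its children (a star) or passes the model through them (a ring). Existing advice on this choice compares upper bounds, which cannot show that one topology is faster than another. We determine, up to constants, the worst-case round complexity of **every** star–ring topology on smooth non-convex objectives, under full participation and fixed ring orders. The result covers any number of tiers, all levels of noise and heterogeneity, and all constant learning rates up to $1/L$. The lower bound holds on one instance for all these learning rates, and for every convex combination of the models produced. The complexity follows from two composition rules: a ring adds to the errors of the tiers below it, and a star amplifies them exponentially. For two tiers, we obtain three conclusions. (1) With similar groups, a top-tier ring can save a polynomial factor over the known bounds, whereas a top-tier star saves at most a logarithm. (2) Intra-group heterogeneity slows a top-tier star even when all groups have the same objective. (3) With $G$ groups of $M$ clients and $P$ group rounds, Star-Ring beats Ring-Star only if $M\gg G^2P$ or if noise and heterogeneity are exponentially small.

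## 1 INTRODUCTION

HFL places intermediate aggregators between the clients and the server (Liu et al., 2020). With two tiers, choosing parallel or sequential updates at each tier gives four topologies: Star-Star, Star-Ring, Ring-Star and Ring-Ring. In *Unified Analyses for Hierarchical Federated Learning*, Zhou, Li & Lyu proved upper bounds for all four and drew design principles from them. They did not prove lower bounds. Their analysis also requires $\eta\lesssim 1/(LD)$, where $D$ is the number of sequential steps in a round. This restriction leaves a cost of $LA/\varepsilon^2$ rounds in every bound, where $A$ is the initial gap and $\varepsilon$ is the target gradient norm.

**Literature Review.** Earlier upper bounds treat Star-Star (Wang et al., 2022) and ring-based hierarchies (Lee et al., 2020; Yan et al., 2024). Lower bounds concern mainly one tier and convex objectives. They include bounds for the star (Karimireddy et al., 2020; Woodworth et al., 2020; Glasgow et al., 2022; Patel et al., 2026) and for the ring (Li & Lyu, 2025).

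We use several earlier ideas. Auxiliary trajectories come from perturbed-iterate analysis (Mania et al., 2017). Koloskova et al. (2024) handle large learning rates in incremental gradient methods by cutting an epoch into short windows. Exponential upper estimates for local drift appear in Wang et al. (2019) and Liu et al. (2020). Drori & Shamir (2020) use noise in fresh orthogonal directions to prove lower bounds for SGD. To our knowledge, no published result gives matching non-convex bounds for a topology that mixes stars and rings.

**Research Question.** We ask:

*How many rounds does each HFL topology need, and when is one topology provably faster than another?*

**Analytical Challenges.** There are three obstacles.

- When $\eta LD\gg1$, local models travel far during a round, so they cannot be compared with the model at its start.
- The tiers interact. A drift that is harmless in its own tier can be amplified by a star above it.
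- Scattered local models do not imply a lower bound, since their average may be stationary. The hard instance must block progress itself.

**Contributions.** We define an error function by a recursion over the tiers. We prove that it bounds the error of HFL from above (Theorem 1) and from below (Theorem 2). Solving the recursion gives the round complexity of every topology in closed form (Corollary 1). Table 1 lists the two-tier cases, using

$$
\psi(u)=\frac1{\log(1+1/u)},\quad\psi(0)=0,\qquad
\varphi_m(u)=\begin{cases}u,&u\ge1,\\ u^2,&m^{-1/2}<u<1,\\ 0,&u\le m^{-1/2}.\end{cases}
$$

**Table 1:** The round complexity is $\frac{LA}{\varepsilon^2}Q$, up to constant factors in the bound and in $\varepsilon$. Here $K\ge2$ is the number of local steps, $\sigma$ is the noise level, and $\delta,\zeta$ are the inter- and intra-group heterogeneity. In each row, the bound of Zhou et al. has order $\frac{LA}{\varepsilon^2}(1+Q)$.

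| Topology | $Q$ |
|---|---|
| Star-Star | $\frac1{PK}+\frac{\sigma^2}{GPMK\varepsilon^2}+\psi\Big(\frac1\varepsilon\big(\delta+\frac\zeta P+\frac\sigma{\sqrt{PMK}}+\frac\sigma{P\sqrt K}\big)\Big)$ |
| Star-Ring | $\frac1{PMK}+\frac{\sigma^2}{GPMK\varepsilon^2}+\psi\Big(\frac1\varepsilon\big(\delta+\frac\zeta P+\frac\sigma{\sqrt{PMK}}\big)\Big)$ |
| Ring-Star | $\frac1{GPK}+\frac{\sigma^2}{GPMK\varepsilon^2}+\varphi_G\big(\frac\delta\varepsilon\big)+\frac1{GP}\,\psi\Big(\frac1\varepsilon\big(\zeta+\frac\sigma{\sqrt K}\big)\Big)$ |
| Ring-Ring | $\frac1{GPMK}+\frac{\sigma^2}{GPMK\varepsilon^2}+\varphi_G\big(\frac\delta\varepsilon\big)+\frac1{GP}\,\varphi_M\big(\frac\zeta\varepsilon\big)$ |

## 2 CONVERGENCE THEORY

### 2.1 SETUP

A topology is a rooted tree with $h$ tiers of aggregators. The root is tier $1$, and the clients form tier $h+1$. Each node of tier $\ell\le h$ has $m_\ell\ge2$ children. Its objective $F_v$ is the mean of its children's objectives, and $F$ denotes the objective of the root.

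A *round* of a client is one SGD step with learning rate $\eta$. A tier-$\ell$ node *calls* a child by letting it run $p_\ell\ge1$ consecutive rounds. Each tier has one of two types.

*(1) Star.* A round calls all children from the same model and returns the mean of their results.

*(2) Ring.* A round calls the children in a fixed order, each from the result of the previous one, and returns the last result.

HFL runs $R$ rounds of the root from $x^{(0)}$. For $h=2$ and $(m_1,p_1,m_2,p_2)=(G,P,M,K)$, these are Algorithms 1–4 of Zhou et al.

A tier-$\ell$ round lasts $D_\ell$ sequential steps, with $W_\ell$ clients active at each step. Here $D_{h+1}=W_{h+1}=1$ and

$$
(D_\ell,W_\ell)=\begin{cases}(p_\ell D_{\ell+1},\ m_\ell W_{\ell+1})&\text{for a star},\\(m_\ell p_\ell D_{\ell+1},\ W_{\ell+1})&\text{for a ring}.\end{cases}
$$

We write $D=D_1$ and $W=W_1$.

### 2.2 ASSUMPTIONS

**Assumption 1** (Smoothness)**.** *Every client objective has an $L$-Lipschitz gradient, and $F(x^{(0)})-\inf F\le A$.*

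**Assumption 2** (Bounded Variance)**.** *Given the past, the stochastic gradients of the active clients are independent and unbiased, with variance at most $\sigma^2$.*

**Assumption 3** (Bounded Heterogeneity)**.** *For each node $v$ of tier $\ell\le h$, there is $\zeta_v$ such that*

$$\frac1{m_\ell}\sum_{i\text{ child of }v}\|\nabla F_i(x)-\nabla F_v(x)\|^2\le\zeta_v^2\quad\text{for all }x.$$

*The mean of $\zeta_v^2$ over tier $\ell$ is at most $\zeta_\ell^2$.*

For $h=2$ these are the assumptions of Zhou et al., with $(\zeta_1,\zeta_2)=(\delta,\zeta)$. An *instance* is a problem that satisfies them, in any finite dimension. The constants $c,C>0$, and those hidden by $\lesssim$ and $\asymp$, depend only on $h$.

### 2.3 CONVERGENCE ANALYSIS

For $\eta>0$, put

$$\gamma_\ell=\eta L(D_\ell-1),\qquad\hat\gamma_\ell=\min\{\gamma_\ell,1\},\qquad n_\ell=\eta L\sigma^2/W_\ell.$$

Starting from $b_{h+1}=0$, define

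$$
\begin{aligned}
\textbf{Star:}\quad b_\ell&=e^{\gamma_\ell}\big(b_{\ell+1}+\hat\gamma_\ell^2\zeta_\ell^2+\hat\gamma_\ell n_{\ell+1}\big),\\
\textbf{Ring:}\quad b_\ell&=b_{\ell+1}+\min\{\gamma_\ell^2,\gamma_\ell,m_\ell\}\,\zeta_\ell^2+\hat\gamma_\ell n_{\ell+1}.
\end{aligned}\tag{1}
$$

The *error function* is $\Phi(\eta)=b_1+n_1$. It is nondecreasing in $\eta$.

**Theorem 1.** *(Upper bound). Let $\hat x$ be drawn uniformly from the $RDW$ local models at which gradients are evaluated. For every topology, every instance and every $\eta\le1/L$,*

$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\frac A{\eta DR}+\Phi(8\eta).$$

We say that HFL *fails at accuracy $\varepsilon$* if, almost surely, every convex combination $x$ of the models produced in the $R$ rounds has $\|\nabla F(x)\|\ge\varepsilon$. This covers the best, last and averaged models of every tier.

**Theorem 2.** *(Lower bound). Fix any topology, $R\ge1$, $\eta_0\le1/L$, and $\varepsilon>0$ with $CD\varepsilon^2\le LA$.*

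1. *If $\varepsilon^2\le c\,\Phi(c\eta_0)$, there is an instance on which HFL fails at accuracy $\varepsilon$ for every $\eta\in[\eta_0,1/L]$.*
2. *Suppose that $\varepsilon^2\le c\,\Phi(c\eta_0)$ or $\eta_0=1/L$. If $R\le A/(4\eta_0D\varepsilon^2)$, there is an instance on which HFL fails at accuracy $\varepsilon$ for every $\eta\le1/L$.*

**Closed Form.** Let $j$ be the topmost star tier, with $j=h+1$ if there is none. Define

$$
Q(\varepsilon)=\frac1D\bigg[1+\frac{\sigma^2}{W\varepsilon^2}+\sum_{k<j}(D_k-1)\,\varphi_{m_k}\Big(\frac{\zeta_k}\varepsilon\Big)+(D_j-1)\,\psi\Big(\frac S\varepsilon\Big)\bigg],\tag{2}
$$

where

$$S^2=\frac1{(D_j-1)^2}\sum_{k=j}^h\Big[(D_k-1)^2\zeta_k^2+\frac{(D_k-1)\sigma^2}{W_{k+1}}\Big].$$

The last term of (2) is omitted when $D_j=1$.

**Corollary 1.** *(Round complexity of every topology). Let $CD\varepsilon^2\le LA$.*

1. *If $R\ge C\frac{LA}{\varepsilon^2}Q(c\varepsilon)$, a learning rate depending only on the parameters gives $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ on every instance.*
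2. *If $R\le c\frac{LA}{\varepsilon^2}Q(C\varepsilon)$, there is an instance on which HFL fails at accuracy $\varepsilon$ for every $\eta\le1/L$.*

Substituting $h=2$ gives Table 1. The condition $CD\varepsilon^2\le LA$ says that the $LA/\varepsilon^2$ steps of gradient descent span more than a few rounds. The rescaling of $\varepsilon$ matters only at the jump of $\varphi_m$. Our upper bound samples a local model, whereas Zhou et al. sample a global one. The lower bound applies to both.

### 2.4 KEY IMPLICATIONS

We take $h=2$ and $K\ge2$, and abbreviate the topologies as SS, SR, RS and RR.

**When the Known Bounds Are Tight.** The four bounds of Zhou et al. have order $\frac{LA}{\varepsilon^2}(1+Q)$. They are therefore tight whenever $Q\gtrsim1$, and in particular whenever $\varepsilon\le c\delta$. They can be far from tight when the groups are similar, which is the grouping that paper recommends.

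**The Size of Top-Tier Dominance.** Take $\delta=\sigma=0$ and $\zeta=\varepsilon$. The known bounds give $LA/\varepsilon^2$ rounds for all four topologies. Corollary 1 gives

$$R_{\rm RS},\,R_{\rm RR}\lesssim\frac{LA}{\varepsilon^2}\cdot\frac1{GP},\qquad R_{\rm SS},\,R_{\rm SR}\gtrsim\frac{LA}{\varepsilon^2}\cdot\frac1{\log(1+P)}.$$

In this example all groups have the same objective and all gradients are exact. The top star is slow because the small drifts created inside the groups grow exponentially before the groups are averaged.

**The Threshold between Star-Ring and Ring-Star.** We have $\varphi_m(u)\le u\le\psi(u)$, and $\psi(tu)\le t\psi(u)$ for $t\ge1$. Table 1 then shows that $Q_{\rm RR}$ is the smallest of the four values and $Q_{\rm SS}$ the largest, up to constants. It also gives

$$Q_{\rm RS}\lesssim\max\Big\{1,\sqrt{\tfrac M{G^2P}}\Big\}\,Q_{\rm SR}+\frac1{GPK}.$$

The last term is $O(Q_{\rm SR})$ unless $\delta+\zeta/P+\sigma/\sqrt{PMK}\le\varepsilon e^{-GPK}$. Outside that case, Star-Ring wins by more than a constant only if $M\gg G^2P$. The gain $\sqrt{M/(G^2P)}$ is attained at $\delta=\zeta=0$ and $\sigma=\varepsilon\sqrt{PMK}$.

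**Wall-Clock Time.** A run takes $RD$ sequential steps. In the example with $\delta=\sigma=0$ and $\zeta=\varepsilon$, Ring-Star needs $O(KLA/\varepsilon^2)$ of them. Star-Star needs $\Omega(P/\log(1+P))$ times as many. A ring can thus be faster in sequential time, although only one of its groups is active at any moment.

## 3 CONCLUSION

The two rules in (1) determine the worst-case round complexity of every star–ring hierarchy. Topologies can therefore be selected by comparing matching upper and lower bounds. The results concern plain HFL with full participation, fixed ring orders and a constant learning rate. They do not cover reshuffled rings, server learning rates or drift correction, and we have not optimized the dependence of the constants on $h$.

# Appendix

Dividing all objectives by $L$, we assume throughout that $L=1$. HFL is run with $\eta\le1$.

## A PROOF OF THEOREM 1

We show by induction that every node behaves like SGD on its own objective with a controlled bias.

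### A.1 THE PER-TIER RECURSION

Consider a round of a tier-$\ell$ node $v$. Let $\xi_t$ be the mean gradient noise of its active clients at step $t$. Given the past, $\xi_t$ has mean zero and variance at most $\sigma^2/W_\ell$.

A *shadow* of the round is a sequence $y_0,\dots,y_{D_\ell}$ that starts at the input of the round, ends at its output, and satisfies

$$y_{t+1}=y_t-\eta\big(\nabla F_v(y_t)+e_t+\xi_t\big),$$

where $y_t$ and $e_t$ are determined by the randomness before step $t$. Its *error* is

$$\Delta_t=\|e_t\|^2+\frac1{W_\ell}\sum_{x\text{ active at step }t}\|x-y_t\|^2.$$

We write $\langle\cdot\rangle$ for the expectation averaged over the steps. All second moments below are finite, since gradients grow at most linearly.

Set $B_v=0$ for clients. For other nodes, define $B_v$ by (1), replacing $e^{\gamma_\ell}$ by $e^{8\gamma_\ell}$, $\zeta_\ell$ by $\zeta_v$, and $b_{\ell+1}$ by the mean $\bar B$ of $B_i$ over the children. By linearity, $B_{\rm root}+n_1\le\Phi(8\eta)$.

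**Lemma 1.** *There are constants $C_\ell\ge1$, depending only on $h$, such that for every $\theta\in(0,1]$, every round of a tier-$\ell$ node $v$ has a shadow with*

$$\langle\Delta\rangle\le C_\ell\Big(\frac{B_v}\theta+\min\{\theta,\gamma_\ell^2\}\,\mathcal G\Big),\qquad\mathcal G=\langle\|\nabla F_v(y)\|^2\rangle.\tag{3}$$

For a client, the SGD step is a shadow with $\Delta=0$. Shadows of consecutive rounds concatenate, and concatenation preserves (3). The next two subsections give the induction step. There we abbreviate $\gamma=\gamma_\ell$, $m=m_\ell$, $\zeta=\zeta_v$ and $n=n_{\ell+1}$. We use $\gamma_{\ell+1}\le\gamma$, and $\eta D_\ell\le2\gamma$ when $D_\ell\ge2$.

### A.2 PROOF OF LEMMA 1 FOR A STAR TIER

Put $\Gamma=e^{4\gamma}$. Take shadows $y^i$ of the children's calls with parameter $\theta'=\theta/(36C_{\ell+1}\Gamma)$, and let $\bar\Delta_t$ be the mean of their errors. Define

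$$y_t=\frac1m\sum_iy_t^i,\qquad V_t=\frac1m\sum_i\|y_t^i-y_t\|^2.$$

Then $y$ is a shadow with $e_t=\frac1m\sum_i\big(e_t^i+\nabla F_i(y_t^i)-\nabla F_i(y_t)\big)$. Hence $\Delta_t\le2\bar\Delta_t+4V_t$.

Subtract the recursion for $y$ from that for $y^i$. Centering over $i$ does not increase a mean square. For $t\le D_\ell-1$, Minkowski's inequality therefore gives

$$\sqrt{\mathbb EV_t}\le\eta\sum_{s<t}\Big(\sqrt{\mathbb EV_s}+\zeta+\sqrt{\mathbb E\bar\Delta_s}\Big)+\sqrt{\gamma n}.$$

By Cauchy–Schwarz and the discrete Grönwall inequality,

$$\sqrt{\mathbb EV_t}\le e^\gamma\Big(\gamma\zeta+\gamma\sqrt{2\langle\bar\Delta\rangle}+\sqrt{\gamma n}\Big).$$

With $X=\hat\gamma^2\zeta^2+\hat\gamma n$, this yields

$$\langle V\rangle\le6\Gamma\big(X+\langle\bar\Delta\rangle\big).\tag{4}$$

Let $\mu=\min\{\theta',\gamma^2\}$. The induction hypothesis and Assumption 3 give

$$\langle\bar\Delta\rangle\le C_{\ell+1}\Big(\bar B/\theta'+3\mu\big(\langle V\rangle+\zeta^2+\mathcal G\big)\Big).$$

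Insert (4). Since $18C_{\ell+1}\mu\Gamma\le1/2$ and $\mu\zeta^2\le X$, we obtain $\langle\bar\Delta\rangle\lesssim\Gamma\bar B/\theta+X+\mu\mathcal G$. Consequently,

$$\langle\Delta\rangle\lesssim\Gamma\big(X+\langle\bar\Delta\rangle\big)\lesssim\Gamma^2(\bar B+X)/\theta+\Gamma\mu\,\mathcal G.$$

Finally, $\Gamma^2(\bar B+X)=B_v$ and $\Gamma\mu\le\min\{\theta,e^{4\gamma}\gamma^2\}\le e^4\min\{\theta,\gamma^2\}$. This proves (3).

### A.3 PROOF OF LEMMA 1 FOR A RING TIER

Concatenate the children's shadows with parameter $\theta$. This gives a sequence $u_t$ with biases $e'_t$ and errors $\Delta'_t$. Let $i(t)$ be the child active at step $t$, and put $\phi_t=\nabla F_{i(t)}-\nabla F_v$. Each $\phi_t$ is 2-Lipschitz, and for every $x$,

$$\sum_t\phi_t(x)=0,\qquad\sum_t\|\phi_t(x)\|^2\le D_\ell\zeta^2,\qquad\|\phi_t(x)\|^2\le m\zeta^2.\tag{5}$$

Write $H=\langle\|\phi_t(u_t)\|^2\rangle$, $\mathcal G'=\langle\|\nabla F_v(u_t)\|^2\rangle$ and $\mu=\min\{\theta,\gamma^2\}$. By induction,

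$$\langle\Delta'\rangle\lesssim\bar B/\theta+\mu(\mathcal G'+H).\tag{6}$$

Cut the round into $J$ windows of at most $w$ steps, and put $\tau=\eta(w-1)$. Let $t^-$ be the first step of the window containing $t$, and let $Y=\langle\|u_t-u_{t^-}\|^2\rangle$. Summing the updates in a window and using (6),

$$Y\le2\tau^2\big\langle\|\nabla F_v(u_t)+\phi_t(u_t)+e'_t\|^2\big\rangle+2\tau n\lesssim\tau^2\big(\mathcal G'+H+\bar B/\theta\big)+\tau n.$$

Applying (5) at the first point of each window gives $H\le2J\zeta^2+8Y$. Let $\tau_0=c\sqrt\theta$ with $c$ small. For $\tau\le\tau_0$, the term $\tau^2H$ can be absorbed, so

$$
\begin{aligned}
H&\lesssim J\zeta^2+\tau^2(\mathcal G'+\bar B/\theta)+\tau n,\\
Y&\lesssim\tau^2(J\zeta^2+\mathcal G'+\bar B/\theta)+\tau n.
\end{aligned}\tag{7}
$$

*Case $\gamma>\tau_0$.* Take $w=1+\lfloor\tau_0/\eta\rfloor$ and $J=\lceil D_\ell/w\rceil$. Then $\tau^2\le\mu$, $\tau\le\hat\gamma$, and

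$$J\le3\gamma/\tau_0\lesssim\min\{\gamma^2,\gamma\}/\theta.$$

Use the shadow $y=u$, with $e_t=e'_t+\phi_t(u_t)$. It satisfies $\langle\Delta\rangle\le2\langle\Delta'\rangle+2H$. Now (6), (7) and the additional bound $H\le m\zeta^2$ give (3).

*Case $\gamma\le\tau_0$.* Take one window, so that $J=1$, $\tau=\gamma$ and $\mu=\gamma^2$. Set

$$y_t=u_t+\eta\sum_{s<t}\phi_s(u_0).$$

By (5), $y$ has the correct endpoint and $\|y_t-u_t\|\le2\gamma\zeta$. It is a shadow with

$$e_t=e'_t+\phi_t(u_t)-\phi_t(u_0)+\nabla F_v(u_t)-\nabla F_v(y_t).$$

By (6) and (7),

$$\langle\Delta\rangle\lesssim\langle\Delta'\rangle+Y+\gamma^2\zeta^2\lesssim\bar B/\theta+\gamma^2\zeta^2+\gamma n+\gamma^2\mathcal G'.$$

Since $\mathcal G'\le2\mathcal G+8\gamma^2\zeta^2$, this proves (3). ∎

### A.4 COMPLETING THE PROOF

Concatenate the shadows of the $R$ root rounds, with $\theta=1/(2C_1)$. Smoothness and $\eta\le1$ give

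$$\mathbb EF(y_{t+1})\le\mathbb EF(y_t)-\frac\eta2\mathbb E\|\nabla F(y_t)\|^2+\frac\eta2\mathbb E\|e_t\|^2+\frac\eta2n_1.$$

Summing gives $\mathcal G\le2A/(\eta DR)+\langle\Delta\rangle+n_1$. Lemma 1 gives $\langle\Delta\rangle\le2C_1^2B_{\rm root}+\mathcal G/2$. Both $\mathcal G$ and $\langle\Delta\rangle$ are therefore $O\big(A/(\eta DR)+\Phi(8\eta)\big)$. The theorem follows from $\mathbb E\|\nabla F(\hat x)\|^2\le2\mathcal G+2\langle\Delta\rangle$. ∎

## B PROOF OF THEOREM 2

### B.1 PRELIMINARIES

A *trap of level $\varepsilon$* is an instance, started at $0$, on which HFL fails at accuracy $\varepsilon$. Its *gap* is $F(0)-\inf F$. We use two operations.

- **Rescaling.** Replace each objective $f$ by $\nu^2f(\cdot/\nu)$, and rescale the noise accordingly. This preserves smoothness. It multiplies the level, noise and heterogeneity by $\nu$, and the gap by $\nu^2$.
- **Direct sum.** Add instances that depend on separate variables. This preserves smoothness, while variances, squared heterogeneities and gaps add. HFL fails on the sum whenever it fails on one summand.

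The *duration* of $i$ steps is $\eta i$. The *velocity* of a coordinate is its change in one step, divided by $\eta$.

A *lineage* is a sequence of SGD steps in which each query point is either the result of the previous step or an average that includes this result. Fix a coordinate. Every model has a lineage along which averaging never increases that coordinate: trace backwards and always choose the largest contributor. Likewise, it has a lineage along which averaging never decreases the coordinate.

Fix two smooth nondecreasing functions $\chi$ and $\rho$. The function $\chi$ is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The function $\rho$ is odd, equals the identity on $[-1,1]$, is constant on $[2,\infty)$, and has $\rho'\le1$. Thus $|\rho|\le2$. Let $\rho_+$ equal the identity on $(-\infty,1]$ and $\rho$ on $[1,\infty)$.

### B.2 SOURCES OF DRIFT

A *source* perturbs an auxiliary variable $y$. Its *strength* $s$ is nondecreasing in $\eta$, and at most doubles when $\eta$ doubles.

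**Source $\mathsf H_k$** ($1\le k\le h$), with $s=\hat\gamma_k\zeta_k$. Here $y\in\mathbb R$ and gradients are exact. At each tier-$k$ node, add $-\omega_i\zeta_ky$ to all clients below child $i$. Take $\omega_i=1$ for $i\le\lfloor m_k/2\rfloor$, and $\omega_i=-\lfloor m_k/2\rfloor/\lceil m_k/2\rceil$ otherwise. The $\omega_i$ sum to zero and satisfy $1/2\le|\omega_i|\le1$, so Assumption 3 holds.

**Source $\mathsf N_k$** ($0\le k\le h$), with $s^2=\hat\gamma_kn_{k+1}$. For $k=0$, regard the whole run as one round of infinite length, with $\hat\gamma_0=1$. Each client owns $RD$ coordinates of $y$. Its noise is $\pm\sigma$, with a fair sign, on the first of these coordinates at which the query point vanishes. If there is none, the noise is zero.

In the constructions below, the part of the objective common to all clients has $y$-gradient $\alpha y$. The scalar $\alpha\in[1/8,3/8]$ may depend on the query point. Put $c_0=1/100$. A step is *calm* if its query point has $\|y\|<c_0s$, and *excited* otherwise.

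**Lemma 2.** *Let $s>0$. In any stretch of duration $t$ of a lineage exposed to the source, the excited steps have total duration at least $t/3-6$.*

*Proof.* We show that a lineage has at most $\min\{2D_k/3,\,3/\eta\}$ calm steps in each tier-$k$ round. This suffices, since a stretch consists of complete rounds and at most two partial rounds. Note that $s>0$ implies $D_k\ge2$.

For $\mathsf H_k$, models averaged below tier $k$ coincide. Within a round, a lineage therefore follows

$$y\mapsto(1-\eta\alpha)y+\eta\omega_i\zeta_k,$$

and $\omega_i$ changes sign at most once. While $\omega_i>0$, a calm step increases $y$ by at least $\eta\zeta_k/4$, and the region $y\ge c_0s$ is invariant. The case $\omega_i<0$ is symmetric. The number of calm steps is thus at most

$$2+16c_0\min\{D_k-1,1/\eta\}.$$

This is at most $3/\eta$, and at most $2D_k/3$ if $D_k\ge4$. If $D_k\in\{2,3\}$, then $\eta\zeta_k/4\ge2c_0s$. No two consecutive steps are then calm, which again gives the claim.

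For $\mathsf N_k$, every earlier step of a client is an ancestor of its current query point, with positive averaging weight. By induction, every noise draw therefore uses a new coordinate. Suppose a draw has averaging weight $\pi$ in a model and has been followed by $u$ further steps. The corresponding coordinate of that model has absolute value between

$$\eta\sigma\pi e^{-\eta u}\quad\text{and}\quad\eta\sigma\pi(1-\eta/8)^u.\tag{8}$$

Consider a query point after $i$ steps of a tier-$k$ round. At each of these $i$ times it has at most $W_{k+1}$ ancestors, whose weights sum to one. Hence

$$\|y\|^2\ge\frac{\eta^2\sigma^2}{W_{k+1}}\sum_{u<i}e^{-2\eta u}\ge0.4\,n_{k+1}\min\{\eta i,1\}.$$

The step is excited once $\eta i\ge\hat\gamma_k/2$. At most $\min\{D_k/2,\,2/\eta\}$ steps are therefore calm. ∎

### B.3 A TRAP FOR EACH SOURCE

The next construction has a barrier that can be crossed only near $y=0$.

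**Lemma 3.** *Suppose a source has strength $s>0$ at $\eta_0$. There is a trap for all $\eta\in[\eta_0,1]$, with level $\varepsilon\asymp s$ and gap $O(\varepsilon^2)$.*

*Proof.* Rescale so that $c_0s=1$. For a small absolute constant $\varepsilon$, apply the source to

$$F(y,w)=\tfrac18\|y\|^2+4\varepsilon\,\chi(\|y\|)\rho(w)-\varepsilon\rho_+(w).$$

This function is 1-smooth, has $\alpha\in[1/8,3/8]$, and has gap $O(1)$.

Consider the half-space $w\le1$. If $\|y\|\le1/2$, then $\partial_wF=-\varepsilon$. Otherwise $\|\nabla_yF\|\ge1/16\ge\varepsilon$. It suffices to show that no model leaves this half-space.

Suppose one does, and take the earliest. Choose a lineage along which averaging never increases $w$, and consider its last query point with $w\le0$. The step from that point increases $w$ by at most $\varepsilon$. The remaining steps have $0<w\le1$, so their velocity is $\varepsilon-4\varepsilon\chi(\|y\|)$. Excited steps have $\chi(\|y\|)=1$. If the remaining duration is $t$, Lemma 2 bounds the final value of $w$ by

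$$\varepsilon+\varepsilon t-4\varepsilon(t/3-6)\le25\varepsilon<1.$$

This is a contradiction. ∎

### B.4 A TRAP FOR A LONG RING

In a long ring, each child can concentrate its heterogeneity in the region where it will receive the model.

**Lemma 4.** *Let tier $k$ be a ring. Suppose that $J=\min\{\gamma_k,m_k\}$, evaluated at $\eta_0$, exceeds a large absolute constant $J_0$. There is a trap for all $\eta\in[\eta_0,1]$, with level $\varepsilon\asymp\sqrt J\,\zeta_k$ and gap $O(\varepsilon^2)$.*

*Proof.* First let $\varepsilon$ be a small absolute constant, and put $q=\lfloor\varepsilon J/2\rfloor\ge16$. Split the children of each tier-$k$ node into consecutive blocks $0,\dots,q-1$, with sizes between $m_k/(2q)$ and $2m_k/q$. Each block runs for a duration of at least $1/\varepsilon$.

Let $\beta:\mathbb R\to[0,1]$ be $q$-periodic and 1-Lipschitz. Modulo $q$, let it equal $1$ on $[-2,0]$ and vanish outside $(-3,1)$. Assign $\beta_b(x)=\beta(x+b)$ to the children in block $b$, and let $\bar\beta$ be the mean over all children. At most four blocks are nonzero at any point, so $\bar\beta\le8/q\le1/2$.

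Take $F=-\varepsilon\rho_+$, and give the clients below block $b$ the exact derivative

$$F'+4\varepsilon(\beta_b-\bar\beta).$$

These objectives are 1-smooth. The squared heterogeneity is at most $128\varepsilon^2/q$ at tier $k$ and zero at all other tiers. All tier-$k$ nodes are identical, so HFL runs through the blocks cyclically.

Number the visits to blocks by $b=0,1,2,\dots$. During visit $b$, the velocity is at most $3\varepsilon\le1$ everywhere, and at most $-\varepsilon$ on $[-b-2,-b]$. Both $(-\infty,-b]$ and $(-\infty,-b-1]$ are thus invariant during the visit. A model that starts in the first set reaches the second by the end of the visit.

By induction, all models lie in $(-\infty,0]$, where $|F'|=\varepsilon$. Rescaling the heterogeneity to $\zeta_k$ completes the proof. ∎

### B.5 A TRAP FOR A LONG STAR

We now prove that the exponential factor in (1) is necessary, including its action on lower tiers. A weak source pushes the children of a star off opposite sides of a ridge. There they lose the progress made along the ridge, and averaging returns them to the ridge.

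**Lemma 5.** *There are absolute constants $a,\gamma_*>0$ with the following property. Let tier $j$ be a star with $\gamma:=\gamma_j(\eta_0)\ge\gamma_*$. Suppose a source $\mathsf H_k$ or $\mathsf N_k$ with $k\ge j$ has strength $s>0$ at $\eta_0$. There is a trap for all $\eta\in[\eta_0,2\eta_0]\cap(0,1]$, with level $\varepsilon$ satisfying $\varepsilon^2\ge s^2e^{a\gamma/8}$ and gap $O(\gamma\varepsilon^2)$.*

*Proof.* For a noise source, pass to the strongest $\mathsf N_k$ with $k\ge j$. Then $s^2\ge n_{j+1}(\eta_0)$. Rescale so that $c_0s=1$.

**Construction.** Put $t_0=8\log8000$ and $t_1=3t_0+27$. Choose small absolute constants $\kappa$ and $a$ with

$$2\kappa(t_1+1)\le1,\qquad2a(t_1+1)^2\le1.$$

Set

$$r=e^{a\gamma/8},\qquad\varepsilon=r\sqrt{\frac a{192\gamma}},\qquad Z=48\gamma\varepsilon,\qquad w_{\max}=3r+4\gamma\varepsilon.$$

Then $ar^2=4\varepsilon Z$. For $\gamma_*$ large, we also have $4\le r\le Z$, $\varepsilon\le ar/2$ and $\varepsilon^2\ge s^2e^{a\gamma/8}$.

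Let $U$ be even with $U(0)=0$. On $[0,\infty)$, let $U'$ interpolate linearly between the values $0,\,ar,\,\varepsilon,\,\varepsilon,\,0$ at the points $0,\,r,\,2r,\,w_{\max},\,w_{\max}+r$, and vanish afterwards. Define

$$
\begin{aligned}
F(y_+,y_-,w,z)={}&\tfrac18\big(\|y_+\|^2+\|y_-\|^2\big)-\kappa\rho(w)\big(\chi(\|y_+\|)-\chi(\|y_-\|)\big)\\
&-U(w)-ar^2\chi(|w|/r)\big(2-\rho(z/Z)\big)-\varepsilon Z\rho_+(z/Z).
\end{aligned}
$$

Apart from the quadratic, all terms are $O(\kappa+a+1/\gamma)$-smooth. Thus $F$ is 1-smooth, and $\alpha\in[1/8,3/8]$ for both $y_+$ and $y_-$. The gap is $O(ar^2)=O(\gamma\varepsilon^2)$.

At each tier-$j$ node, label $\lfloor m_j/2\rfloor$ children positive and equally many negative. Apply the source to $y_+$ below the positive children and to $y_-$ below the negative ones. Any remaining child is unperturbed.

The source $\mathsf H_j$ is handled directly. Delete $y_\pm$ and the first line of $F$, and add $\mp\kappa\rho(w)$ below the positive and negative children, respectively. This uses heterogeneity at most $\kappa\le\zeta_j$. The argument below then applies with $\chi(\|y_+\|)-\chi(\|y_-\|)$ replaced by $\pm1$.

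**A convex region with large gradients.** Let $\mathcal K=\{|w|\le w_{\max},\ z\le Z\}$. In this region, $\partial_zF=-\varepsilon$ when $|w|\le r/2$. When $|w|>r/2$, we have $\rho'(w)=0$, and the two remaining terms of $\partial_wF$ have the same sign. Hence $|\partial_wF|\ge U'(|w|)\ge\varepsilon$. It remains to show that all models stay in $\mathcal K$.

**The start of a round.** Every tier-$j$ round has duration between $\gamma$ and $4\gamma$. We claim that it starts with

$$w=0,\qquad\|y_\pm\|\le40s=4000.\tag{9}$$

The reflection $(y_+,y_-,w,z)\mapsto(y_-,y_+,-w,z)$ preserves $F$ and exchanges positive and negative children. For a noise source, we match the coordinates of corresponding clients. We may take all noise signs positive, since changing a sign only flips a coordinate that is used once. A tier-$j$ round then maps fixed points of the reflection to fixed points. Averaging in higher tiers also preserves them. This proves $w=0$.

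For a noise source, each past draw has weight at most $1/W_j$ at the start of a tier-$j$ round. By (8), $\|y_\pm\|^2\le8\eta\sigma^2/W_j\le16s^2$.

For $\mathsf H_k$ with $k>j$, the bound $|y|\le8\zeta_k$ is always preserved. This proves (9) if $\gamma_k(\eta)>1$. Otherwise put $d=\eta D_k\le2\gamma_k(\eta)\le2$. Over a tier-$k$ round, the forcing has mean zero and is multiplied by factors in $[1-d,1]$. Therefore

$$|y_{\rm out}|\le e^{-d/8}|y_{\rm in}|+d^2\zeta_k.$$

This preserves the bound $|y|\le10d\zeta_k\le40s$, as do averaging and unperturbed steps. So (9) holds in every case.

**Leaving the ridge.** Consider a positive child, and measure time from the start of the round. Its variable $y_-$ is unperturbed. By (9), $\chi(\|y_-\|)=0$ from time $t_0$ onwards.

While $|w|\le1$, the velocity of $w$ is

$$aw+\kappa\big(\chi(\|y_+\|)-\chi(\|y_-\|)\big).$$

Up to time $t_1+1$, all models therefore satisfy $|w|\le2\kappa(t_1+1)\le1$. Take any model at the first step time $t\ge t_1$, and a lineage along which averaging never decreases $w$. Lemma 2 gives

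$$w\ge\kappa(t/3-6)-\kappa(t_0+1)-2a\kappa(t_1+1)^2\ge\kappa.$$

From then on, every term in the velocity of $w$ is nonnegative, and the velocity is at least $aw$ while $w\le r$. Since $1+\eta a\ge e^{\eta a/2}$, all models of the child have $w\ge r$ by time

$$t_1+2+\frac2a\log\frac r\kappa=\frac\gamma4+O(1)\le\frac\gamma2.$$

This persists for the rest of the round. Negative children behave symmetrically. At least two thirds of the children are labelled, so at least one third of all steps of the round are taken at $|w|\ge r$.

A step changes $w$ by at most $r$, and the speed is at most $\varepsilon$ when $|w|\ge2r$. Hence $|w|\le w_{\max}$ throughout.

**No progress along the ridge.** For $z\le Z$, the velocity of $z$ lies in $[-3\varepsilon,\varepsilon]$. During one round, $z$ therefore moves by at most $12\gamma\varepsilon=Z/4$.

A round that starts with $z<0$ ends with $z\le Z/4$. If a round starts with $z\in[0,Z/4]$, all its models have $|z|\le Z$, and the velocity is $\varepsilon-4\varepsilon\chi(|w|/r)$. All steps have equal weight in the output of the round. The mean velocity is at most $\varepsilon-4\varepsilon/3<0$, so this round also ends with $z\le Z/4$.

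By induction, all models have $z\le Z/2$, and thus lie in $\mathcal K$. ∎

### B.6 COMPLETING THE PROOF

Let $j$ be the topmost star tier, and put $\gamma=\gamma_j(\eta_0)$ and $c_1=a/(16h)$. If there is no star, take $j=h+1$ and $\gamma=0$. Enlarge $\gamma_*$ so that $\gamma\ge\gamma_*$ implies $a\gamma\ge8$ and $\gamma\le e^{a\gamma/16}$.

Unrolling (1) expresses $\Phi(c_1\eta_0)$ as a sum of $2h+1$ terms. Let the largest arise at tier $k$, with $k=0$ for $n_1$. Since $\gamma_\ell$ is nonincreasing in $\ell$, this term is at most $X$ if $k<j$, and at most $e^{a\gamma/16}X$ if $k\ge j$. Here $X$ is evaluated at $\eta_0$. It is either the squared strength of a source or a ring term $\min\{\gamma_k^2,\gamma_k,m_k\}\zeta_k^2$.

*Case $k<j$ or $\gamma<\gamma_*$.* Then $\Phi(c_1\eta_0)\lesssim X$. If $X$ is a ring term with $\min\{\gamma_k,m_k\}>J_0$, apply Lemma 4. Otherwise $X\lesssim s^2$ for the corresponding source, and we apply Lemma 3. For $c$ small, rescaling downwards gives a trap of level $\varepsilon$ and gap $O(\varepsilon^2)$ for all $\eta\in[\eta_0,1]$.

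*Case $k\ge j$ and $\gamma\ge\gamma_*$.* Now $X\le\gamma s^2$ for the corresponding source. For $c$ small, it follows that

$$\varepsilon^2\le\tfrac12s^2e^{a\gamma/8}.$$

Apply Lemma 5 at every $\eta_i=2^i\eta_0\le1$ with $i\ge0$. The $i$-th trap has squared level at least

$$s^2e^{a2^i\gamma/8}\ge2^{i+1}\varepsilon^2.$$

Rescale it to level $\varepsilon$. It then uses at most a fraction $2^{-i-1}$ of the allowed variance and squared heterogeneity, and its gap is $O(2^i\gamma\varepsilon^2)$. The direct sum of these traps satisfies Assumptions 2 and 3, and is a trap for all $\eta\in[\eta_0,1]$. Since $2^i\gamma\le D$, its gap is $O(D\varepsilon^2)$.

In both cases the gap is at most $A/2$ when $C$ is large. This proves part 1.

For part 2, give all clients the objective $-\varepsilon Z\rho_+(z/Z)$ with $Z=A/(4\varepsilon)$ and exact gradients. It is 1-smooth and has gap at most $A/2$. For $\eta\le\eta_0$, every model has $z\le\eta_0DR\varepsilon\le Z$, where the derivative is $-\varepsilon$. This settles the case $\eta_0=1$. Otherwise, take the direct sum with the trap of part 1. ∎

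## C PROOF OF COROLLARY 1

The tiers $k<j$ are rings with $n_{k+1}=n_1$. Hence

$$\Phi(\eta)\asymp n_1+\sum_{k<j}\min\{\gamma_k^2,\gamma_k,m_k\}\zeta_k^2+b_j,$$

and each term on the right is at most $\Phi(\eta)$. By the definition of $\varphi_m$, the $k$-th ring term is at most $\varepsilon^2$ if $\gamma_k\varphi_{m_k}(\zeta_k/\varepsilon)\le1$. It is at least $\varepsilon^2$ if this product is at least $1$.

If $D_j=1$, then $b_j=0$. Otherwise,

$$\sum_{k\ge j}\big(\gamma_k^2\zeta_k^2+\gamma_kn_{k+1}\big)=\gamma_j^2S^2.$$

For $k\ge j$ we have $\gamma_k\hat\gamma_j/\gamma_j\le\hat\gamma_k\le\gamma_k$. Thus (1) gives $e^{\gamma_j}\hat\gamma_j^2S^2\le b_j\le e^{h\gamma_j}\gamma_j^2S^2$, and therefore

$$\big(e^{\gamma_j/2}-1\big)S\le\sqrt{b_j}\le\big(e^{h\gamma_j}-1\big)S.$$

It follows that $b_j\le\varepsilon^2$ if $\gamma_j\psi(S/\varepsilon)\le1/h$, and $b_j\ge\varepsilon^2$ if $\gamma_j\psi(S/\varepsilon)\ge2$.

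Put $\eta_\varepsilon=1/(DQ(\varepsilon))\le1$. The estimates above give $\Phi(\eta_\varepsilon/h)\lesssim\varepsilon^2$. Theorem 1 with $\eta=\eta_{c\varepsilon}/(8h)$ proves part 1.

The bracket in (2) has at most $h+2$ summands. Let $C'=2(h+2)$ and consider the largest summand. If it is the first, then $C'\eta_\varepsilon\ge1$. Otherwise the estimates above give $\Phi(C'\eta_\varepsilon)\ge\varepsilon^2$.

Let $c\le1$ be the constant of Theorem 2, and set

$$\varepsilon'=\varepsilon/\sqrt c,\qquad\eta_0=\min\{1,\ C'\eta_{\varepsilon'}/c\}.$$

Then either $\eta_0=1$ or $\varepsilon^2\le c\,\Phi(c\eta_0)$. Moreover, $A/(4\eta_0D\varepsilon^2)\gtrsim AQ(\varepsilon')/\varepsilon^2$. Part 2 now follows from Theorem 2. ∎
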